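**Note**

Claude

*Autonomous unpublished manuscript*

# The competitive ratio of searching for many edges in a Sperner hypergraph is linear in the rank

**Abstract**

Chen and Hwang showed how to find all $d$ defective edges of a hypergraph by edge tests when $d$ is unknown. We ask how close such an algorithm can come to the best algorithm for the same hypergraph with $d$ known. For group testing the optimal ratio is known to lie between 1.31 and 1.431. We prove that it is $\Theta(r)$ for hypergraphs of rank at most $r$ in which no edge contains another. The lower bound allows an additive constant depending arbitrarily on $r$, and it holds even if the number of defective edges is known to within one. The hypergraphs used for it are not uniform.

*Keywords:* Competitive ratio; Lower bound; Hypergraph; Edge test; Group testing

## 1. Introduction

We regard a hypergraph as a finite family $E$ of nonempty sets, called edges, with vertex set $V(E)$. Its *rank* is the largest size of an edge. It is *Sperner* if no edge contains another. Every *$r$-graph*, that is, every hypergraph whose edges all have size $r$, is Sperner.

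An unknown subfamily $D\subseteq E$ of *defective* edges has to be found by adaptive *edge tests*. A test on a set $S$ of vertices is positive if $S$ contains a defective edge, and negative otherwise. We assume throughout that $E$ is Sperner, so that every $D$ can be identified. We count tests only, not computation. Rank 1 is classical group testing.

Let $M(E,d)$ be the optimal worst-case number of tests when $|D|=d$ is known. Extending a theorem of Damaschke [4] on graphs, Triesch [13] proved $M(E,1)\le\lceil\log_2|E|\rceil+r-1$ for rank $r$. For graphs, Johann [11] obtained

$$M(E,d)\le d\left(\left\lceil\log_2\frac{|E|}{d}\right\rceil+7\right).$$

Hwang [9] considered graphs with $d$ unknown. Chen and Hwang [3] treated every fixed rank $r$ with $d$ unknown, using

$$d\lceil\log_2|E|\rceil+(r-1)^{\lfloor r/2\rfloor}d^r+o(d^r)$$

tests. They suspected that Johann's cost of $\log_2(|E|/d)$ per edge is out of reach without knowledge of $d$.

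Angluin and Chen [2] gave hypergraphs of rank $r$ that need $\Omega((2d/r)^{r/2})$ tests when $d$ is large, so the second term cannot be removed. Abasi, Bshouty and Mazzawi [1] proved further lower bounds, and gave algorithms for the case where all sets of size at most $r$ are candidates. The problem is also the subject of a thesis by Emonts [6], to which we have not had access. The lower bounds in [1,2] apply equally when $d$ is known, so they do not tell us what is lost by not knowing it.

The usual measure of that loss is the competitive ratio of Du and Hwang [5]. For an algorithm $A$ that identifies every $D\subseteq E$, let $M_A(d\mid E)$ be its largest number of tests when $|D|=d$. Define $\rho(r)$ as the infimum of the numbers $\gamma$ with the following property: for some constant $a$, which may depend on $r$ and $\gamma$, every Sperner hypergraph $E$ of rank at most $r$ has an algorithm $A$ with

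$$M_A(d\mid E)\le\gamma M(E,d)+a\qquad\text{for all }0\le d<|E|.$$

Scheidweiler and Triesch [12] proved $\rho(1)\ge1.31$, and Wu et al. [14] proved $\rho(1)\le1.431$. We know of no better published lower bound for any larger rank.

In this note we show that

$$\left\lfloor r/2^{21}\right\rfloor\le\rho(r)\le r+35 .$$

We have not tried to optimize the constants. The main work is the lower bound. For each fixed large $r$, we construct instances with $M(E,d)\to\infty$ on which finding the $d$ defective edges is cheaper, by a factor $\Omega(r)$, than confirming that there is no further one.

Thus every improvement of the algorithm of [3] must still lose a factor of order $r$ on some hypergraphs. For each fixed $\varepsilon>0$, this happens even on hypergraphs for which $(1+\varepsilon)d\log_2(|E|/d)$ tests suffice when $d$ is known.

## 2. The general approach

A set is *$F$-free* if it contains no member of the family $F$. A family of sets *covers* a family $Y$ if each member of $Y$ is contained in one of them. Let $\tau(Y,F)$ be the least number of $F$-free sets that cover $Y$. An edge is *cleared* once it has been contained in a negative test. We write $[k]=\{1,\dots,k\}$.

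An algorithm that does not know $d$ must clear every nondefective edge. This leads to three questions.

(i) How many tests does this take, compared with $M(E,d)$?

(ii) How can a covering problem be turned into a lower bound on the ratio?

(iii) How can the instances be made arbitrarily large at a fixed rank, so that the additive constant is of no help?

**(i)** For $1\le h<|E|$, fix an optimal algorithm $A_h$ for exactly $h$ defective edges. We may run it on any $D$. If the outcomes fit no family of $h$ edges, it stops and outputs an arbitrary such family. For group testing, statements like (a) and (b) below are classical; see [10].

**Lemma 1.** *Let $E$ be a Sperner hypergraph of rank at most $r$, and let $1\le h<|E|$.*

(a) *$M(E,h)\ge h$.*

(b) *If $|D|<h$, then $A_h$ leaves at most $h$ edges uncleared.*

(c) *For every $F\subseteq E$ with $|F|=h$, there are at most $rM(E,h)$ sets that are $F$-free and cover all but at most one edge of $E\setminus F$.*

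**Proof.** (a) Suppose $D$ consists of all but one of $h+1$ given edges. A test containing none of these edges gives no information. A positive outcome of any other test excludes at most one of the $h+1$ possibilities.

(b) Let $P$ be the family of uncleared edges. Every $D'$ with $D\subseteq D'\subseteq P$ produces the same outcomes as $D$. If $|P|>h$, then two such families have size $h$, and $A_h$ fails to distinguish them.

(c) Fix $f\in F$ and simulate $A_h$ with $D=F\setminus\{f\}$. These $h-1$ edges stay uncleared, so by (b) at most one edge of $E\setminus F$ does. Take the sets $S\setminus\{v\}$, where $S$ is a negative test and $v\in f$. They are $F$-free. A cleared edge of $E\setminus F$ does not contain $f$, so it lies in one of them. □

**(ii)** We look for families $F$ and $Y$ such that deleting *any* one member of $F$ makes $\tau(Y,F)$ much smaller.

**Lemma 2.** *Let $F$ be a Sperner hypergraph of rank at most $r$ with $d\ge1$ edges. Let $Y$ be a nonempty family of $F$-free sets of size less than $r$, with repetitions allowed. Give each $y\in Y$ its own new vertex $v_y$, and put*

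$$E=F\cup\{y\cup\{v_y\}:y\in Y\}.$$

*Then $E$ is Sperner of rank at most $r$, and*

$$M(E,d)\le\max_{f\in F}\tau(Y,F\setminus\{f\})+d(\lceil\log_2|E|\rceil+2).$$

*An algorithm that is correct whenever $|D|\in\{d,d+1\}$ makes at least $\tau(Y,F)$ tests when $D=F$.*

**Proof.** A new edge contains no member of $F$, and its new vertex belongs to no other edge. So $E$ is Sperner.

Suppose $d$ is known. Test each member of $F$ by itself, and stop if all are defective. Otherwise choose a nondefective $f\in F$, and take a smallest cover of $Y$ by $(F\setminus\{f\})$-free sets of old vertices. Partition $Y$ into classes, each covered by one of these sets $S$.

For any part $Y'$ of the class of $S$, the test $S\cup\{v_y:y\in Y'\}$ is positive exactly when some $y\in Y'$ gives a defective edge. Test the whole class. If the test is positive, find a defective edge by halving, remove it from the class, and repeat. This costs at most one test per class and $1+\lceil\log_2|E|\rceil$ further tests per defective edge.

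For the last assertion, the negative tests made when $D=F$ are $F$-free. If some $y\in Y$ lies in none of them, then adding the edge $y\cup\{v_y\}$ to $D$ changes no outcome. □

Here is a small example, adapted from [1]. Let $r\ge3$ and $s=\lceil r/2\rceil$. Let $F$ consist of two disjoint $s$-sets, and let $Y$ consist of the $s^2$ subsets of their union that omit exactly one vertex of each. Then $\tau(Y,F)=s^2$, while $s$ sets suffice after either edge is deleted. Hence $M(E,2)\le s+O(\log s)$, but $M_A(2\mid E)\ge s^2$ for every $A$. So the ratio is at least $(1/2-o(1))r$ if the additive constant is required to be $o(r^2)$. This says nothing about $\rho(r)$, since $a=r^2$ absorbs the whole example.

**(iii)** To bound $\rho(r)$ in this way, we keep $r$ fixed and let $d$ grow. Each of the $d$ edges must still account for a factor $\Omega(r)$ in $\tau(Y,F)$, and $\tau(Y,F)$ must dominate $d\log_2|E|$.

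The members of $Y$ will be grouped by *addresses*. There are many more addresses than edges of $F$, and one test can serve essentially only one address. For this we use the disjoint cliques of Angluin and Chen [2]. We thin them out by replacing vertices with large cells and sampling edges at random, a device familiar from the high-girth construction of Feder and Vardi [7].

After any edge $f$ is deleted, almost every address can be served by $N$ tests that contain $f$. Further edges of $F$ make a test declare which edge it treats as deleted, and which of these $N$ tests it imitates. When nothing is deleted, the test must omit a vertex of the declared edge. From the omitted vertices we assemble a member of $Y$ that too small a family of tests fails to cover.

The choices made in this last step have to be compatible, which the next lemma ensures. Its proof adapts Haxell's alternating argument for independent transversals [8]. We limit the number of attempts per class in order to allow unequal weights.

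**Lemma 3.** *Let $C$ be a finite set. For each $c\in C$, let $K_c\subseteq[k]$ have at least $k/2$ elements. For $p\in K_c$, let $\psi(c,p)\subseteq[k]$ contain $p$ and have at most $w_c$ elements. If $w=\sum_cw_c\le k/76$, then there are $p_c\in K_c$ such that $p_{c'}\notin\psi(c,p_c)$ whenever $c\ne c'$.*

**Proof.** Call the elements of $[k]$ colours. A colour is *popular* if it belongs to $\psi(c,p)$ for more than $k/16$ pairs $(c,p)$. These sets have total size at most $kw$, so at most $16w$ colours are popular.

An *option* is a pair $(c,p)$ with $p\in K_c$ not popular; its *owner* is $c$ and its colour is $p$. Two options *conflict* if their owners differ and the colour of one belongs to the $\psi$-set of the other. A *selection* is a conflict-free set of options with distinct owners. Take a largest selection, and suppose that some $c_0\in C$ is not among its owners. We consider only selections $P$ with this same set of owners.

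For options $o_1,\dots,o_s$, let $H_i$ be the set of members of $P$ that conflict with $o_i$. Call the sequence, which may be empty, a *chain* for $P$ if:

- the sets $H_i$ are disjoint, and all except possibly $H_s$ are nonempty;
- the owner of $o_i$ is $c_0$ or owns a member of $H_1\cup\dots\cup H_{i-1}$;
- no two terms of the sequence conflict, and no element of $C$ owns more than two terms.

There are finitely many chains. Choose $P$ and a chain for which $(|H_1|,\dots,|H_s|,\infty)$ is lexicographically least.

Suppose that $s\ge1$ and $H_s=\emptyset$. If $c_0$ owns $o_s$, then $P\cup\{o_s\}$ is a larger selection. Otherwise the owner of $o_s$ owns some $o\in H_i$ with $i<s$. Replace $o$ by $o_s$ in $P$. Then $o_1,\dots,o_i$ is a chain for the new selection, with $H_1,\dots,H_{i-1}$ unchanged and $H_i$ smaller. This contradicts minimality.

So all $H_i$ are nonempty. Let $C_0$ consist of $c_0$ and the owners of the members of $\bigcup H_i$, and put $\ell=|C_0|$. Since $\ell>s$, more than $\ell/2$ elements of $C_0$ own at most one term of the chain. Let $X=\{o_1,\dots,o_s\}\cup\bigcup H_i$. No element of $C$ owns more than three members of $X$, so the $\psi$-sets of members of $X$ contain at most $3w$ colours altogether. Each $c$ therefore owns at least $k/2-19w\ge k/4$ options whose colours are outside these sets.

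This gives more than $\ell k/8$ such options whose owners lie in $C_0$ and own at most one term. Since $|X|<2\ell$, fewer than $2\ell\cdot k/16$ options have a $\psi$-set containing the colour of a member of $X$. Hence one of our options conflicts with no member of $X$. Appending it gives a chain with a smaller vector, a contradiction. □

## 3. An algorithm for Sperner hypergraphs

We may assume $|E|\ge2$. The algorithm uses the standard doubling of budgets. It tries to confirm a guess only when the next guess is much more expensive.

For $1\le h<|E|$, put $\lambda(h)=\lceil\log_2M(E,h)\rceil$. Let $h_1<\dots<h_s=|E|-1$ be the values $h$ such that $\lambda(h')>\lambda(h)$ whenever $h<h'<|E|$. Write $m_i=M(E,h_i)$.

**Algorithm A**

*Step 1:* Test $V(E)$. If the test is negative, stop. Otherwise put $i=1$.

*Step 2:* Run $A_{h_i}$, and let $F$ be its output. If at most $h_i+1$ edges are uncleared, go to Step 5.

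*Step 3:* If $rm_i\le3m_{i+1}$, test the sets given by Lemma 1(c) for $F$. If at most $h_i+1$ edges are now uncleared, go to Step 5.

*Step 4:* Increase $i$ by one and return to Step 2.

*Step 5:* Test each uncleared edge by itself, and stop.

**Theorem 1.** *Let $E$ be a Sperner hypergraph of rank at most $r$. Algorithm A identifies every $D\subseteq E$, and*

$$M_A(d\mid E)\le(r+35)M(E,d)+1\qquad\text{for }0\le d<|E|.$$

**Proof.** When $i=s$, Step 2 always leads to Step 5. So the algorithm stops, and its answer is correct. It uses one test if $d=0$.

Let $d\ge1$, and let $i$ be least with $h_i\ge d$. Then $h_i$ is the largest minimizer of $\lambda$ on $\{d,\dots,|E|-1\}$, so $m_i<2M(E,d)$. The values $\lambda(h_j)$ increase strictly with $j$. Hence the $m_j$ increase, and $m_1+\dots+m_i<4m_i$. Up to the end of Step 2 in round $i$, the number of tests is at most

$$1+\sum_{j\le i}m_j+\sum_{j<i}3m_{j+1}\le1+16m_i .$$

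By Lemma 1(a), Step 5 costs at most $2m_j$ if it is reached in round $j$.

If Step 5 is reached no later than the end of Step 2 in round $i$, the total is at most $1+18m_i\le1+36M(E,d)$. This happens when $i=s$, and by Lemma 1(b) it happens when $d<h_i$.

Otherwise $d=h_i$ and $F=D$. If the tests of Step 3 are made, they are all negative and lead to Step 5. The total is then at most $1+(r+18)m_i$. If they are not made, Lemma 1(b) shows that Step 2 of round $i+1$ leads to Step 5. The total is then at most $1+16m_i+3m_{i+1}<1+(r+16)m_i$. □

## 4. A lower bound for Sperner hypergraphs

Fix a positive integer $g$, the ratio to be forced, and put

$$k=2^{15}g,\qquad t=17,\qquad n=2^{15k},\qquad J=[k]\times[n],\qquad N=kn .$$

The elements of $J$ are *indices*, and the *colour* of an index is its first coordinate. Let $q$ be a large integer and $b=q^{11}$. Asymptotic notation in this section refers to $q\to\infty$ with $g$ fixed.

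A *position* is a vector $z\in[q]^t$. A *question* is a pair $Q=(i,x)\in[t]\times[q-1]$. The answer $Q(z)$ is 1 if $z_i\le x$, and 0 otherwise.

**The vertices.** There are two kinds.

For $i\in[t]$ and $x\in[q]$, take a *block* $B_{i,x}$ consisting of $3k$ cells of $b$ vertices each. All cells are disjoint. Each block has three cells of each colour $p\in[k]$, and a block vertex has the colour of its cell. A *transversal* of a block consists of one vertex from each of its cells. Let $\mu_{i,x}(S)$ be the probability that a uniformly random transversal of $B_{i,x}$ is contained in $S$.

For each $x\in[q]$, each question $Q$, and each $L\subseteq J\times\{0,1\}$ with $1\le|L|\le k$, take a *list vertex* $(x,Q,L)$. An *$x$-clash* is a nonempty set of at most $k+1$ list vertices with first entry $x$ and a common question, whose lists $L$ have empty intersection. There are $O(q^2)$ clashes in all.

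**The hypergraph $F$.** All random transversals below are uniform and independent.

*Step 1:* For each $i\in[t]$ and each pair $x<x'$ in $[q]$, sample $6kbq^3$ edges, each the union of a transversal of $B_{i,x}$ and a transversal of $B_{i,x'}$.

*Step 2:* For each $x\in[q]$ and each $x$-clash, sample $6kbq^3$ edges, each the union of the clash and a transversal of $B_{1,x}$.

The number of samples is $d=\Theta(q^{16})$, and each has at most $6k$ vertices.

**Lemma 4.** *For large $q$, the samples can be chosen so that no two share three block vertices and every $F$-free set $S$ satisfies the following.*

(a) *$\mu_{i,x}(S)\mu_{i,x'}(S)\le q^{-3}$ for all $i$ and all $x\ne x'$.*

(b) *If $S$ contains an $x$-clash, then $\mu_{1,x}(S)\le q^{-3}$.*

**Proof.** Two given samples share three block vertices with probability at most $\binom{6k}{3}b^{-3}$. So some pair does with probability $O(q^{32}q^{-33})=o(1)$.

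A fixed subset of $B_{i,x}\cup B_{i,x'}$ that violates the inequality in (a) contains none of the corresponding samples with probability at most $(1-q^{-3})^{6kbq^3}\le e^{-6kb}$. There are at most $2^{6kb}$ such subsets. The same estimates apply to a fixed $x$-clash and the subsets of $B_{1,x}$. Thus (a) or (b) fails with probability $O(q^2)(2/e)^{6kb}=o(1)$. □

Fix such a choice. Then $F$ is Sperner and has $d$ distinct edges.

**The family $Y$.** An *address* is a vector $\alpha\in[q]^t$. Put $B_\alpha=\bigcup_iB_{i,\alpha_i}$. For large $q$, the number of edges of $F$ disjoint from $B_\alpha$ lies between 2 and $q^t$. Fix a map $z\mapsto f_{\alpha,z}$ from the positions onto these edges. None of these edges has a list vertex with first entry $\alpha_1$.

For a position $z$ and an index $j$ of colour $p$, let $S(\alpha,z,j)$ consist of

- the vertices of $B_\alpha$ and of $f_{\alpha,z}$;
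- all block vertices whose colour is not $p$;
- all list vertices whose first entry is not $\alpha_1$;
- the list vertices $(\alpha_1,Q,L)$ with $(j,Q(z))\in L$.

Let $Y_\alpha$ be the family of sets $y$ with $|y|<64k$ such that, for every position $z$, there is an index $j$ with $y\subseteq S(\alpha,z,j)$. Put $Y=\bigcup_\alpha Y_\alpha$ and $T=Nq^t$.

**Lemma 5.** *Every member of $Y$ is $F$-free, and $\tau(Y,F\setminus\{f\})\le(1+2N/q)T$ for every $f\in F$.*

**Proof.** We first show that $f_{\alpha,z}$ is the only edge of $F$ in $S(\alpha,z,j)$. Let $f'$ be such an edge, and let $p$ be the colour of $j$. If $f'$ contains a transversal of a block outside $B_\alpha$, then the three vertices of colour $p$ in that transversal belong to $f_{\alpha,z}$. So $f'=f_{\alpha,z}$ by Lemma 4. Otherwise $f'$ comes from Step 2 and contains an $\alpha_1$-clash. All lists of this clash would contain $(j,Q(z))$, where $Q$ is its question, and this is impossible.

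For each $\alpha$, choose $z,z'$ with $f_{\alpha,z}\ne f_{\alpha,z'}$. The $N^2$ sets $S(\alpha,z,j)\cap S(\alpha,z',j')$ are $F$-free and cover $Y_\alpha$. This proves the first assertion.

Now fix $f\in F$. It meets $B_\alpha$ for at most $2q^{t-1}$ addresses, and for these we use the $N^2$ sets just described. For every other address, choose $z$ with $f_{\alpha,z}=f$ and use the $N$ sets $S(\alpha,z,j)$. □

**Lemma 6.** *For large $q$, we have $\tau(Y,F)>gT$.*

**Proof.** Let $\mathcal T$ be a family of at most $gT$ sets, all $F$-free. We construct a member of $Y$ that lies in none of them.

*Choosing an address.* Choose $\alpha$ uniformly at random, and let $U$ be the union of independent random transversals of the $t$ blocks $B_{i,\alpha_i}$. Fix $S\in\mathcal T$ and $i\in[t]$. By Lemma 4(a), at most one $x$ has $\mu_{i,x}(S)>q^{-3/2}$. Hence $\sum_x\mu_{i,x}(S)\le1+q^{-1/2}$, and

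$$\Pr[U\subseteq S]=\prod_{i=1}^t\Big(\frac1q\sum_x\mu_{i,x}(S)\Big)\le(1+o(1))q^{-t}.$$

By Markov's inequality, more than $gN$ members of $\mathcal T$ contain $U$ with probability at most $(1+o(1))gN/(gN+1)$.

By Lemma 4(b), the probability that $S$ contains both $U$ and an $\alpha_1$-clash is at most $(1+o(1))q^{-3}q^{-(t-1)}$. Summed over $\mathcal T$, this is $O(q^{-2})$.

Since $gN$ does not depend on $q$, we can fix $\alpha$ and $U$ such that

$$\mathcal R=\{S\in\mathcal T:U\subseteq S\}$$

has at most $gN$ members, none of which contains an $\alpha_1$-clash.

For $S\in\mathcal R$ and a question $Q$, there is a pair $\phi_S(Q)\in J\times\{0,1\}$ belonging to every $L$ with $(\alpha_1,Q,L)\in S$. Otherwise we could take one such list and, for each of its at most $k$ elements, another such list that omits it. This would give a clash in $S$. We call the two components of $\phi_S(Q)$ the *index* and the *answer* of $S$ at $Q$. They need not be consistent from one question to another.

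*Partitioning the positions.* We build a tree. Each node carries a box of positions, that is, a product of integer intervals, and a subfamily of $\mathcal R$. The root carries $[q]^t$ and $\mathcal R$. A node is a leaf if its box is a single position or its family has fewer than $N/4$ members.

At any other node, let $i$ be the first coordinate whose interval $[u,v]$ has $u<v$. Let $x$ be the least integer in $[u,v-1]$ such that at least half of the node's family answers 1 to $(i,x)$. If there is none, put $x=v$. Distribute both the positions and the sets of the node among its children by the following rules, applied in order.

- If $x>u$, ask $(i,x-1)$. Those answering 1 go to a left child.
- If $x<v$, ask the others $(i,x)$. Those answering 0 go to a right child.
- The rest go to a middle child.

The intervals of these children in coordinate $i$ are $[u,x-1]$, $[x+1,v]$ and $\{x\}$. The left and right children each receive at most half of the family.

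We count the nodes split in a given coordinate $i$. Consider such a node with no ancestor split in coordinate $i$, and let its family have $m$ members. Its descendants split in coordinate $i$ are reached through left and right children only. At distance $\ell$ there are at most $2^\ell$ of them, and there are none unless $m2^{-\ell}\ge N/4$. Including the node itself, this gives fewer than $8m/N$ splits. The starting nodes have disjoint families, so there are at most $8g$ splits in coordinate $i$.

There are therefore at most $8tg=136g$ splits in all. The set $C$ of leaves has at most $272g+1$ elements, and their boxes partition $[q]^t$. Let $\mathcal Q$ consist of the questions used in the tree and the question $(1,1)$, so that $1\le|\mathcal Q|\le272g+1$. Call $S\in\mathcal R$ *steady* if it has the same index at all questions in $\mathcal Q$.

*Choosing an index for each leaf.* Let $m_c$ be the number of sets at the leaf $c$, and let $\mathcal R(c,j)$ consist of the steady ones with index $j$. Call $j$ *sparse* for $c$ if $|\mathcal R(c,j)|\le4m_c/N$. At most $N/4$ indices are not sparse. So the set $K_c$ of colours having at least $n/2$ sparse indices has at least $k/2$ elements.

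For sparse $j$, define a set $W(c,j)$ as follows. If $\mathcal R(c,j)$ is empty, let $W(c,j)=\emptyset$. Otherwise $m_c\ge N/4$, so the box of $c$ is a single position $z$. Each $S\in\mathcal R(c,j)$ is $F$-free and therefore omits a vertex of $f_{\alpha,z}$. Let $W(c,j)$ consist of one such vertex for each $S$. In both cases $|W(c,j)|\le4m_c/N$.

For fixed $c$, the set $W(c,j)$ takes at most $2^{6k}$ values. Hence for each $p\in K_c$ there is a set $I(c,p)$ of at least $n2^{-6k-1}$ sparse indices of colour $p$ on which $W(c,j)$ is constant. Let $\psi(c,p)$ consist of $p$ and the colours of the block vertices in this common value. Then $|\psi(c,p)|\le w_c$, where $w_c=1+4m_c/N$, and

$$\sum_cw_c\le272g+1+4g\le277g\le k/76 .$$

Choose colours $p_c$ by Lemma 3. They are distinct, since $p_c\in\psi(c,p_c)$.

Now choose $j_c\in I(c,p_c)$ uniformly and independently. For each member of $\mathcal R$ that is not steady, fix two different indices that it has on $\mathcal Q$. The probability that both are among the $j_c$ is at most $(2^{6k+1}/n)^2$. Since

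$$gN\left(2^{6k+1}/n\right)^2=4gk\,2^{-3k}<1,$$

we can fix the $j_c$ so that this happens for no member of $\mathcal R$. Write $W_c=W(c,j_c)$.

*The uncovered set.* For $Q\in\mathcal Q$, put

$$L_Q=\{(j_c,Q(z)):c\in C,\ z\text{ in the box of }c\}.$$

Then $1\le|L_Q|\le2|C|\le k$, so $(\alpha_1,Q,L_Q)$ is a list vertex. Define

$$y=U\cup\{(\alpha_1,Q,L_Q):Q\in\mathcal Q\}\cup\bigcup_{c\in C}W_c .$$

Its size is at most $51k+(272g+1)+4g<64k$.

To see that $y\in Y_\alpha$, take a position $z$ and the leaf $c$ whose box contains it. The set $S(\alpha,z,j_c)$ contains $U$ and all the vertices $(\alpha_1,Q,L_Q)$. It contains $W_c$, because $W_c\subseteq f_{\alpha,z}$. For $c'\ne c$, the block vertices of $W_{c'}$ have colours in $\psi(c',p_{c'})$, hence different from $p_c$. The list vertices of $W_{c'}$ have first entry different from $\alpha_1$. Therefore $y\subseteq S(\alpha,z,j_c)$.

Finally, suppose that $y\subseteq S$ for some $S\in\mathcal T$. Then $S\in\mathcal R$, and $\phi_S(Q)\in L_Q$ for every $Q\in\mathcal Q$. All indices of $S$ on $\mathcal Q$ are thus among the chosen ones. By their choice, $S$ is steady, with index $j_c$ for a unique leaf $c$.

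Consider any question $Q$ asked on the way from the root to $c$. All positions in the box of $c$ give the same answer to $Q$, and this is the only answer paired with $j_c$ in $L_Q$. So $S$ gives that answer too. It follows that $S$ reaches the leaf $c$, and $S\in\mathcal R(c,j_c)$. But then $S$ omits a vertex of $W_c\subseteq y$, a contradiction. □

**Theorem 2.** *Let $g$ be a positive integer and let $r\ge2^{21}g$. There are Sperner hypergraphs $E_q$ of rank at most $r$ and integers $d_q<|E_q|$ with $M(E_q,d_q)\to\infty$ such that the following holds. Every algorithm that is correct whenever $|D|\in\{d_q,d_q+1\}$ makes at least*

$$(g-o(1))\,M(E_q,d_q)$$

*tests on one fixed family of $d_q$ defective edges. Consequently, $\rho(r)\ge\lfloor r/2^{21}\rfloor$.*

**Proof.** Apply Lemma 2 to $F$ and $Y$, and let $E_q$ be the resulting hypergraph. It has rank at most $64k=2^{21}g$. Put $d_q=d$.

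The construction of $F$ and $Y$ uses $O(q^{12})$ vertices, and the members of $Y$ have bounded size. Hence $\log_2|E_q|=O(\log q)$, and

$$d(\lceil\log_2|E_q|\rceil+2)=O(q^{16}\log q)=o(T).$$

Lemmas 2 and 5 give $M(E_q,d)\le(1+o(1))T$. By Lemmas 2 and 6, the algorithm makes more than $gT$ tests when $D=F$. Also $M(E_q,d)\ge d\to\infty$ by Lemma 1(a). So no additive constant permits a ratio below $g$. □

The proof bounds the number of negative tests in every correct run. It therefore applies also to randomized algorithms that never err.

**Corollary 1.** *Let $g$ be a positive integer, $r\ge2^{21}g$ and $\varepsilon>0$. There are Sperner hypergraphs $E$ of rank at most $r$, with arbitrarily large $d<|E|$, such that*

$$M(E,d)\le(1+\varepsilon)\,d\log_2\frac{|E|}{d},\qquad\text{while}\qquad M_A(d\mid E)\ge\frac{\varepsilon g}{3}\,d\log_2|E|$$

*for every algorithm $A$ that identifies all $D\subseteq E$.*

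**Proof.** Put $\ell=\lceil2T/(\varepsilon d)\rceil=\Theta(q)$. Since $|F|+|Y|$ is bounded by a polynomial in $q$, we can repeat a member of $Y$ until the hypergraph $E$ of Lemma 2 has exactly $2^\ell$ edges. This does not change the covering numbers.

Now $T=(\varepsilon/2-o(1))d\ell$ and $\log_2d=o(\ell)$. By Lemmas 2, 5 and 6,

$$M(E,d)\le(1+\varepsilon/2+o(1))d\ell\qquad\text{and}\qquad M_A(d\mid E)>gT.$$

Both claims follow for large $q$. □

For large rank, Corollary 1 confirms an instance-by-instance form of the suspicion in [3]. Our hypergraphs have edges of several sizes. Theorem 1 applies to $r$-graphs, but we do not claim that the lower bound holds for them.
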